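# Second-Order Memory Bounds for Risk-Sensitive Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-sensitive agent must remember the reward it has collected. The standard method rounds this reward to a uniform grid, which loses $O(T^2/m)$ with $m$ memory states and horizon $T$. We prove that the optimal loss for risk-seeking objectives is $\tilde\Theta(\min\{T/m,\,T^2/m^2\})$, and that a weighted-quantile objective admits such a rate only if its weighting function is convex. For CVaR and other risk-averse objectives, we recover an $\tilde O(m^{-2})$ rate whenever the optimal return has a bounded density. Our main tool compresses any policy into a single small one that is nearly as good for all risk-seeking objectives at once.

## 1 Introduction

Risk-sensitive reinforcement learning evaluates a policy $\pi$ through the distribution of its return $Z^{(\pi)}$. Bastani, Ma, Shen and Xu [1] study the objectives
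$$\Phi(\pi)=\int_0^1F^\dagger_{Z^{(\pi)}}(\tau)\,dG(\tau),\tag{1}$$
where $F^\dagger$ is the quantile function and $G$ weights the quantiles. A concave $G$ is risk-averse, and conditional value-at-risk (CVaR) is the main example. A convex $G$ is risk-seeking; examples are the mean of the top $\alpha$ fraction of returns and the expected best of $k$ attempts.

Optimal policies for (1) depend on the cumulative reward [1, 2]. To make this dependence finite, [1] rounds every reward up to a multiple of $\eta$. Over $T$ steps this uses about $T/\eta$ memory states and loses at most $T\eta$. (Their Theorem 3.2 states $\eta$, but its proof gives $T\eta$.) Loss $\epsilon$ therefore costs $T^2/\epsilon$ states, whatever the objective.

We ask whether the memory an agent needs depends on its attitude to risk. It does. Let $\Delta_G(T,m)$ be the worst-case loss of the best policy with $m$ memory states. For every convex, nonlinear, Lipschitz $G$, we prove that
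$$\Delta_G(T,m)=\tilde\Theta\left(\min\left\{\frac Tm,\ \frac{T^2}{m^2}\right\}\right),$$
with no logarithmic gap when $m\ge T$. Convexity is necessary for this rate (Theorem 3.1). In terms of memory, with constants depending on $G$:

| Setting | Memory states for loss $\epsilon$ |
|---|---|
| Any $G$, discretization of [1] | $O(T^2/\epsilon)$ |
| Convex, nonlinear $G$ | $\tilde\Theta(\min\{T/\epsilon,\ T/\sqrt\epsilon\})$ |
| Non-convex $G$ | $\Omega(\min\{T^2/\epsilon^2,\ T^{3/2}/\epsilon\})$ |
| Concave $G$, optimal return has density $\le\beta$ | $\tilde O(\sqrt{\beta T^3/\epsilon})$ |

The main difficulty is that no agent with so little memory can know its cumulative reward to within $\epsilon$. We instead make its memory nearly *calibrated*: given the stored value, the conditional mean of the cumulative reward almost equals that value. The remaining error is mean-zero noise, which cannot hurt a risk-seeking objective. Our construction uses grids that change with the time and the state, and each change has a cost. For long horizons, we pay these costs from a potential given by the Takagi function. The result is a compression theorem that applies to every policy and does not refer to $G$ (Theorem 4.1).

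We also identify what prevents the fast rate for risk-averse agents: concentration of the optimal return on short intervals (Theorem 3.2). This gives the last row of the table, which is tight up to logarithms for CVaR in the range specified in Section 3.

**Related work.** Uniform discretization is also used for CVaR in [3]. The closest upper bound to ours is due to Lazzati and Metelli [4], who show that it reproduces the return distribution of any policy to Wasserstein distance $T\eta$. We know of no earlier bound of order $m^{-2}$ for (1). Memory requirements for exact CVaR optimization are studied in [5, 6], and finite-memory control of partially observed MDPs in [7].

Several of our ingredients are known.

- Quadratic rates for approximating a single convex or semiconvex function are classical [8, 9]. Appendix B prunes plans as in point-based value iteration [10], after a reduction to expected utility as in [11].
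- Unbiased rounding to an adapted grid is dual quantization [12], and Lemma 5.1 is an approximate form of Strassen's theorem [13, 14].
- Averaging a policy conditionally on a statistic of the history goes back to [15] and is used in [1, 4].
- Our lower bounds use the decomposition of the error of a running sum into incremental distortions, due to Yang, Grover and Kar [16]. They also compare the estimate with the true sum by smoothing. Their bounds concern squared error and are sharp as the distortion tends to zero; we need absolute error at every memory size. Inputs on many scales appear in the counting lower bound of [17]; see also [18] on streaming mean estimation.

## 2 Problem Formulation

**Markov decision process.** An MDP $\mathcal M=(\mathcal S,\mathcal A,D,P,R,T)$ has finite state and action spaces and starts at $s_1\sim D$. At step $t\in[T]$ the agent picks $a_t$. The reward $r_t\sim R(s_t,a_t)$, which lies in $[0,1]$, and the state $s_{t+1}\sim P(\cdot\mid s_t,a_t)$ are then drawn independently. Policies may be randomized and history-dependent. The return is $Z^{(\pi)}=\sum_t r_t$.

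**Risk-sensitive objective.** Throughout, $G:[0,1]\to[0,1]$ is nondecreasing and $L_G$-Lipschitz, with $G(0)=0$ and $G(1)=1$. We write $\Phi(Z)$ for (1) applied to a random variable $Z$. For bounded $Z\ge0$, Fubini's theorem gives the identity of [1, Lemma 5.1]:
$$\Phi(Z)=\int_0^\infty\big(1-G(F_Z(x))\big)\,dx.\tag{2}$$
Hence $|\Phi(Z)-\Phi(Z')|\le L_G\|F_Z-F_{Z'}\|_1\le L_G\,\mathbb E|Z-Z'|$.

If $G$ is convex or concave, let $g$ be its right derivative (its left derivative at $1$), and put $u_Z(z)=\int_0^zg(F_Z(x))\,dx$. Applying the tangent line inequality in (2) gives, for all bounded $Z'\ge0$,
$$\Phi(Z')-\Phi(Z)\le\mathbb Eu_Z(Z')-\mathbb Eu_Z(Z)\quad\text{if $G$ is convex.}\tag{3}$$
The inequality is reversed if $G$ is concave.

**Memory.** An *$m$-state policy* keeps a memory $M_t\in[m]$. It draws $M_1$ given $s_1$, draws $a_t$ given $(t,s_t,M_t)$, and draws $M_{t+1}$ given $(t,s_t,M_t,a_t,r_t,s_{t+1})$. These rules are arbitrary and may depend on the MDP. Let $\Pi_m$ be the set of such policies, and define
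$$\Delta_G(T,m)=\sup_{\mathcal M}\Big[\sup_\pi\Phi(\pi)-\sup_{\pi\in\Pi_m}\Phi(\pi)\Big],$$
where $\mathcal M$ ranges over MDPs with horizon $T$.

**Notation.** Logarithms have base 2. The symbol $\lesssim$ hides absolute constants, and $c_G>0$ depends only on $G$. We set
$$\rho=\min\{1/\sqrt m,\ \sqrt T/m\}.$$
Rounding each reward without bias to mesh $T/m$ gives a total error with standard deviation at most $T\rho$. We therefore call a loss of $T\rho$ *first-order* and a loss of $T\rho^2$ *second-order*.

## 3 Finite-Memory Risk-Sensitive Policies

**Risk-seeking objectives.** If $G$ is linear, then $\Phi$ is the mean and one memory state suffices. Among the other weighting functions, exactly the convex ones have second-order loss.

**Theorem 3.1.** *Let $T\ge10$ and $m\ge1$.*

*(a) If $G$ is convex and not linear, then*
$$c_G\min\Big\{\frac Tm,\frac{T^2}{m^2}\Big\}\le\Delta_G(T,m)\le L_G\min\Big\{\frac{7T\log^2(2m)}m,\frac{5T^2}{m^2}\Big\}.$$

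*(b) If $G$ is not convex, then $\Delta_G(T,m)\ge c_G\,T\rho$.*

The upper bound follows from Theorem 4.1 below, and Appendix A proves the lower bounds. The hard MDPs grow with $T$ and $m$, but those for part (a) need only two actions.

**Risk-averse objectives.** In the MDPs behind part (b), a good policy concentrates a constant fraction of its return near one point. For concave $G$, some concentration of this kind is necessary. Let $Q_\pi(\sigma)=\sup_x\Pr[x\le Z^{(\pi)}\le x+\sigma]$.

**Theorem 3.2.** *(a) Let $G$ be concave and $\sigma=210\,T^{3/2}\log(2m)/m$. For every MDP and policy $\pi$, some $\pi'\in\Pi_m$ satisfies*
$$\Phi(\pi)-\Phi(\pi')\lesssim L_G\,\sigma\,Q_\pi(\sigma)\log(2m).$$
*If $Z^{(\pi)}$ has density at most $\beta$, this is $O(L_G\,\beta\,T^3\log^3(2m)/m^2)$.*

*(b) Let $G(\tau)=\min\{\tau/\alpha,1\}$ with $0<\alpha<1$, and let $T\ge10$, $m\ge1$ and $\beta\ge100/T$. There is an MDP in which the return of every policy has density at most $\beta$, and every policy in $\Pi_m$ loses at least $c_G\min\{T\rho,\ \beta T^2\rho^2\}$.*

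The proof is in Appendix B. For CVaR with $m\ge T$ and $\beta\ge100/T$, the two parts match up to logarithms. Part (a) places a condition only on the return of $\pi$, and none on individual rewards or on other policies.

## 4 Policy Compression Algorithm

Our algorithm takes a policy $\pi$ and a budget $m\ge3$. It first builds a small counter that observes $\pi$ without influencing it. It then builds a policy that acts on this counter, using a modified update rule. We compare bounded random variables through
$$d(V,U)=\sup_{b\in\mathbb R}\big\{\mathbb E(V-b)_+-\mathbb E(U-b)_+\big\}\ge0.$$

**Rounded MDP.** Fix an integer $J\ge1$ and let $\eta=2^{-J}T$. The MDP $\hat{\mathcal M}$ replaces $r_t$ by its unbiased random rounding $\hat r_t$ to the adjacent multiples of $\eta$; we allow $\hat r_t>1$. This mesh will be much finer than $T/m$. We run $\pi$ in $\hat{\mathcal M}$ by sampling $r_t$ from its conditional law given $(s_t,a_t,\hat r_t)$. Conversely, an $m$-state policy for $\hat{\mathcal M}$ becomes one for $\mathcal M$ by doing the rounding itself.

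**Counter.** Run $\pi$ in $\hat{\mathcal M}$, and set $C_1=0$ and $U_t=C_t+\hat r_t$. If $U_t>T$, set
$$C_{t+1}=\mathbb E[U_t\mid s_{t+1},\,U_t>T].$$
Otherwise, obtain $C_{t+1}$ from $U_t$ by one of the two rules below, using the same rule throughout. In both rules, $\mu$ is the conditional law of $U_t$ given the current value of $s_{t+1}$, restricted to $[0,T]$.

**Quantile rule.** Let $k=\lfloor(m-1)/2\rfloor$. The grid consists of the multiples of $T/k$ in $[0,T]$, together with those points $\min\{x:\mu[0,x]\ge i/k\}$, $1\le i<k$, that exist. Round without bias to the adjacent grid points.

**Dyadic rule.** Let $k=m-2$. Each $x\in\eta\mathbb Z\cap(0,T)$ is an odd multiple of a unique $h_x\in\{\eta,2\eta,\dots,2^{J-1}\eta\}$. To *split* mass at $x$ is to send half of it to each of $x\pm h_x$.

Given $\delta\ge0$, visit these points in increasing order of $h_x$, starting from the measure $\mu$. If mass $p_x(\delta)$ is found at $x$, split the amount $\min\{p_x(\delta),\delta/h_x\}$. No mass reaches $x$ after its visit, so $x$ retains mass exactly when $p_x(\delta)h_x>\delta$.

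Use the least $\delta$ for which fewer than $k$ points of $(0,T)$ retain mass. It exists because each $p_x$ is continuous, so the set of such $\delta$ is closed, and this set contains $T$. The counter follows the mass: on the visit to $x$, a counter located there is split with probability $\min\{1,\delta/(p_xh_x)\}$.

Both rules are unbiased and leave at most $m-1$ values in $[0,T]$. So $C_t$ takes at most $m$ values for each $(t,s_t)$.

> **Algorithm 1: Policy compression**
>
> 1. Compute the laws of $(s_t,C_t,a_t)$ and $(s_{t+1},U_t)$ under $\pi$, forward in $t$.
> 2. For each $t$ and $s$, consider the laws of $U_t$ and of $C_{t+1}$ given $s_{t+1}=s$. Find the coupling $(U,V)$ of these laws that minimizes $\mathbb E(V-\mathbb E[U\mid V])_+$.
> 3. Return the following policy $\pi'$, which stores a value $C_t'$, with $C_1'=0$. It draws $a_t$ from the law of the action of $\pi$ given $s_t$ and $C_t=C_t'$. It draws $C'_{t+1}$ from the law of $V$ given $U=C_t'+\hat r_t$, in the coupling for $(t,s_{t+1})$.

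**Theoretical guarantees.**

**Theorem 4.1.** *For every MDP, policy $\pi$ and $m\ge1$, there is $\pi'\in\Pi_m$ with*
$$d\big(Z^{(\pi)},Z^{(\pi')}\big)\le\epsilon:=\min\Big\{\frac{7T\log^2(2m)}m,\ \frac{5T^2}{m^2}\Big\}.$$
*This policy satisfies $\Phi(\pi')\ge\Phi(\pi)-L_G\,\epsilon$ simultaneously for all convex $G$.*

The second bound improves the $T^2/m$ of [1, 4] by a factor of $m$. The first shows that $\tilde O(1/\gamma)$ states lose only $L_G\gamma T$, however long the horizon. Neither bound depends on $|\mathcal S|$ or $|\mathcal A|$.

## 5 Proof of Theorem 4.1

The proof has three steps. We first show that the return of $\pi'$ nearly dominates the counter, with an error equal to a sum of one-step rounding costs (Lemmas 5.1 and 5.2). We then show that the counter dominates the return of $\pi$ (Lemma 5.3). Finally, we bound the rounding costs (Lemmas 5.4 and 5.5). We write $\hat Z$ for returns in $\hat{\mathcal M}$.

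**Lemma 5.1.** *Let $U,V$ be bounded. For every nondecreasing $w:[0,1]\to[0,1]$,*
$$\int_0^1w\cdot(F_V^\dagger-F_U^\dagger)\le d(V,U).$$
*If $U,V$ take finitely many values, they have a coupling with $\mathbb E(V-\mathbb E[U\mid V])_+\le d(V,U)$.*

*Proof.* The formula $\int_p^1F_U^\dagger=\min_b\{(1-p)b+\mathbb E(U-b)_+\}$ of [19] gives the first claim for $w=\mathbf 1_{(p,1]}$. A general $w=\int_0^1\mathbf 1\{w>\lambda\}\,d\lambda$ is an average of such functions, up to null sets.

For the second claim, note that
$$\mathbb E(V-\mathbb E[U\mid V])_+=\max_f\ \mathbb E[f(V)(V-U)],$$
where $f$ maps the values of $V$ to $[0,1]$. The expectation is bilinear in $f$ and the coupling, and both range over polytopes. By the minimax theorem, it suffices to find a good coupling for each fixed $f$.

Couple $U$ comonotonically with $f(V)$, and let $w=F^\dagger_{f(V)}$. Then $\mathbb E[f(V)U]=\int wF_U^\dagger$, while $\mathbb E[f(V)V]\le\int wF_V^\dagger$ by the rearrangement inequality. Now apply the first claim. ∎

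Define the cost of step $t$ as
$$d_t=\sum_s\Pr[s_{t+1}=s]\cdot d(C_{t+1},U_t\mid s_{t+1}=s),$$
where $d$ is applied to the conditional laws under $\pi$.

**Lemma 5.2.** *We have $\pi'\in\Pi_m$ and $d(C_{T+1},\hat Z^{(\pi')})\le\sum_td_t$.*

*Proof.* Let $U_t'=C_t'+\hat r_t$. Suppose that $(s_t,C_t')$ under $\pi'$ has the law of $(s_t,C_t)$ under $\pi$. The action rule then gives $(s_{t+1},U_t')$ the law of $(s_{t+1},U_t)$. The couplings have the prescribed marginals, so the supposition also holds at $t+1$. By induction it holds at every step. In particular, $C_t'$ can be stored as an index into a list of at most $m$ values determined by $(t,s_t)$.

Now work under $\pi'$. Let $y_t=\sum_{i<t}\hat r_i$, and define the calibration error
$$B_t=C_t'-\mathbb E[y_t\mid s_t,C_t'],\qquad B_1=0.$$
Given $(s_t,C_t')$, the variable $y_t$ is independent of $(\hat r_t,s_{t+1},C'_{t+1})$. Therefore
$$B_{t+1}=\big(C'_{t+1}-\mathbb E[U_t'\mid s_{t+1},C'_{t+1}]\big)+\mathbb E[B_t\mid s_{t+1},C'_{t+1}].$$
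Lemma 5.1 and Jensen's inequality give $\mathbb E(B_{t+1})_+\le d_t+\mathbb E(B_t)_+$. By Jensen's inequality again, for every $b$,
$$\mathbb E(\hat Z^{(\pi')}-b)_+\ge\mathbb E(C'_{T+1}-B_{T+1}-b)_+\ge\mathbb E(C_{T+1}-b)_+-\sum_td_t.\qquad∎$$

**Lemma 5.3.** *For every $b\le T$, we have $\mathbb E(C_{T+1}-b)_+\ge\mathbb E(\hat Z^{(\pi)}-b)_+$.*

*Proof.* Let $\bar C$ be the counter that uses the same roundings but leaves values above $T$ unchanged. The roundings are unbiased and do not affect the episode. So the conditional mean of $\bar C_{T+1}$ given the episode is $\hat Z^{(\pi)}$, and Jensen's inequality proves the claim for $\bar C$.

The two counters agree until they exceed $T$, after which both stay above $T$. Hence $(b-C_{T+1})_+=(b-\bar C_{T+1})_+$ for $b\le T$. They also have the same mean. The identity $(x-b)_+=x-b+(b-x)_+$ finishes the proof. ∎

Averaging the values above $T$ cannot increase $\mathbb E(\cdot-b)_+$. To bound $d_t$, we therefore need only consider the rounding of $\mu$.

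**Lemma 5.4.** *The quantile rule gives $\sum_td_t\le4T^2/m^2$.*

*Proof.* Each open cell of the grid has length at most $T/k$ and $\mu$-mass at most $1/k$. The function $(\cdot-b)_+$ is affine on all cells but at most one. On that cell it lies within $T/(4k)$ of its chord. Thus $d_t\le T/(4k^2)$, and $k\ge m/4$. ∎

**Lemma 5.5.** *The dyadic rule gives $\sum_td_t\le3J^2T/(2m)$.*

*Proof.* Consider the truncated Takagi function [20]
$$\psi(x)=\sum_{j=1}^J\operatorname{dist}(x,2^j\eta\mathbb Z)\quad(0\le x\le T),\qquad\psi(x)=0\quad(x>T).$$
It is nonnegative and $J$-Lipschitz, and $\psi(0)=\psi(T)=0$. Splitting mass $p$ at $x$ has two effects.

First, it lowers the integral of $\psi$ by exactly $ph_x$. Indeed, the term with $2^j\eta=2h_x$ falls from $h_x$ to $0$. Finer terms vanish at $x$ and at $x\pm h_x$, and coarser terms are affine on $[x-h_x,x+h_x]$.

Second, it raises the integral of $(\cdot-b)_+$ by $\frac p2(h_x-|b-x|)_+$. For a given $b$, this is nonzero for at most one $x$ at each of the $J$ scales. Every split has $ph_x\le\delta$, so the total increase is at most $J\delta/2$.

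Suppose $\delta>0$. For every smaller parameter, at least $k$ points retain mass. There are finitely many points, so by continuity at least $k$ of them satisfy $p_x(\delta)h_x\ge\delta$. Each of these lowers the integral of $\psi$ by exactly $\delta$. The total decrease is thus at least $k\delta$, which also holds when $\delta=0$. Averaging over $s_{t+1}$ gives
$$d_t\le\frac J{2k}\,\mathbb E[\psi(U_t)-\psi(C_{t+1})]\le\frac J{2k}\,\mathbb E[\psi(C_t)-\psi(C_{t+1})+J\hat r_t].$$
Sum over $t$, and use $\mathbb E\sum_t\hat r_t\le T$ and $k\ge m/3$. ∎

**Final proof.** If $m\le2$, then $\epsilon\ge T$ and any policy in $\Pi_m$ works. Let $m\ge3$. Under either $\pi$ or $\pi'$, the errors $\hat r_t-r_t$ are martingale differences with conditional variance at most $\eta r_t\le\eta$. So $\mathbb E|\hat Z-Z|\le\sqrt{T\eta}=2^{-J/2}T$.

Since $(Z^{(\pi)}-b)_+=0$ for $b>T$, Lemmas 5.2 and 5.3 give
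$$d\big(Z^{(\pi)},Z^{(\pi')}\big)\le\sum_td_t+2\cdot2^{-J/2}T.$$
The quantile rule with $J$ large gives the bound $5T^2/m^2$. The dyadic rule with $J=\lceil2\log m\rceil$ gives
$$6T\log^2(2m)/m+2T/m\le7T\log^2(2m)/m.$$
For convex $G$, apply the first part of Lemma 5.1 with $w=g/L_G$. ∎

## 6 Conclusion

The worst-case loss from finite memory is second-order exactly when the weighting function is convex. Risk-averse objectives also attain an $\tilde O(m^{-2})$ rate when the optimal return is spread out. Two gaps remain for $m<T$. The bounds in Theorem 3.1(a) differ by a factor of up to $\log^2(2m)$, and Theorem 3.2(a) does not match the lower bound in Theorem 3.2(b). We have also not optimized the dependence on $L_G$.

## A Proof of Theorem 3.1

We first construct rewards whose sum cannot be tracked accurately with $m$ states. We then append a single decision that turns tracking error into loss.

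### A.1 Tracking a sum

Let $n\ge1$ be an integer, let $N$ be a power of two, and put $h=n/m$. For $i\ge1$, let $2^{v(i)}$ be the largest power of two dividing $i$. Take independent variables
$$X_0\sim\mathrm{Unif}[0,n],\qquad X_i\sim\mathrm{Unif}[0,b_i],\quad b_i=(3/2)^{v(i)}h\quad(1\le i<N).$$
Let $M_0\in[m]$ be drawn given $X_0$, and let $M_i\in[m]$ be drawn given $(M_{i-1},X_i)$, each with fresh randomness. Put $Y=\sum_iX_i$ and $\hat Y=\mathbb E[Y\mid M_{N-1}]$.

**Lemma A.1.** *We have $\mathbb E|Y-\hat Y|\gtrsim h\sqrt N$.*

*Proof.* Write $\mathbb E|Y-\hat Y|=\varepsilon h\sqrt N$, and define
$$Y_i=\sum_{j\le i}X_j,\qquad\hat Y_i=\mathbb E[Y_i\mid M_i],\qquad W_i=\hat Y_{i-1}+X_i,\qquad e_i=W_i-\hat Y_i,$$
with $\hat Y_{-1}=0$.

*Small total error forces small block errors.* Let $\mathcal G_i$ be generated by $M_i,X_{i+1},M_{i+1},\dots,X_{N-1},M_{N-1}$, and let $\mathcal G_{-1}$ be generated by all the variables. The Markov property gives $\mathbb E[Y\mid\mathcal G_i]=\hat Y_i+\sum_{j>i}X_j$. Hence
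$$e_i=\mathbb E[Y\mid\mathcal G_{i-1}]-\mathbb E[Y\mid\mathcal G_i].$$
So $e_{N-1},\dots,e_0$ are martingale differences with sum $Y-\hat Y$.

Burkholder's inequality [21, Theorem 3.1] states that a finite martingale difference sequence $(\xi_l)$ satisfies $\Pr[\sum\xi_l^2>\lambda^2]\le3\,\mathbb E|\sum\xi_l|/\lambda$ for all $\lambda>0$. Let $E_1,\dots,E_q$ be sums of the $e_i$ over disjoint intervals of indices. Apply the inequality to the martingale sampled at the endpoints of these intervals. Together with Cauchy–Schwarz, this gives, for every $a>0$,
$$\frac1q\sum_{l=1}^q\mathbb E\min\Big\{1,\frac{|E_l|}a\Big\}\le\inf_{\lambda>0}\Big\{\frac{3\varepsilon h\sqrt N}\lambda+\frac\lambda{a\sqrt q}\Big\}\le4\Big(\frac{\varepsilon h}a\sqrt{\frac Nq}\Big)^{1/2}.\tag{4}$$

*Small block errors keep $W_i$ spread out.* Let $\tau_i$ be the total variation distance between the laws of $W_i$ and $Y_i$, so $\tau_0=0$. For $i\ge1$, put $i'=i-2^{v(i)}$ and $S_i=e_{i'}+\dots+e_{i-1}$. Then
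$$W_i=W_{i'}+X_{i'+1}+\dots+X_i-S_i.$$
The variable $X_i$ is uniform and independent of all the other terms. Deleting $S_i$ therefore changes the law by at most $\mathbb E\min\{1,|S_i|/b_i\}$ in total variation. Moreover, $X_{i'+1},\dots,X_i$ are independent of $(W_{i'},Y_{i'})$. Thus
$$\tau_i\le\tau_{i'}+\mathbb E\min\{1,|S_i|/b_i\}.$$

Unroll this recursion. An index $i$ with $v(i)=j$ contributes to the $2^j$ terms $\tau_i,\dots,\tau_{i+2^j-1}$. There are $N/2^{j+1}$ such indices, and their intervals $[i',i-1]$ are disjoint. By (4),
$$\frac1N\sum_i\tau_i\le2\sum_{j\ge0}\Big(\varepsilon\,(2/3)^j\,2^{(j+1)/2}\Big)^{1/2}\lesssim\sqrt\varepsilon,$$
where the series converges because $2\sqrt2/3<1$.

*A spread-out $W_i$ cannot be stored accurately.* The density of $Y_i$ is at most $1/n$. So $Y_i$ lies within $h/8$ of one of the at most $m$ possible values of $\hat Y_i$ with probability at most $1/4$. It follows that $\Pr[|e_i|>h/8]\ge3/4-\tau_i$.

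Average over $i$, and apply (4) to single indices with $a=h/8$. This gives $3/4\lesssim\sqrt\varepsilon$. ∎

### A.2 Embedding in an MDP

Any law on $[0,l]$, with $l$ a positive integer, can be paid out in $l+1$ steps during which actions have no effect. The first step draws the integer part, capped at $l-1$, into the state. The remaining steps pay that many unit rewards, one reward with the conditional law of the remainder, and zeros. All paths then merge into one state.

Let $n=\lfloor T/10\rfloor$, and let $N$ be the largest power of two not exceeding $\min\{n,m\}$. Then $\sum_{i\ge1}b_i\le2hN\le2n$, so $Y\in[0,w]$ with $w=3n$. Paying out $X_0,\dots,X_{N-1}$ in turn takes at most $5n$ steps.

The MDP state is deterministic between these blocks. So the memory of any policy in $\Pi_m$, observed at the ends of the blocks, is a chain of the kind in Lemma A.1. Writing $M$ for its last value, we obtain
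$$\mathbb E|Y-\hat Y|\gtrsim T\rho,\qquad\hat Y=\mathbb E[Y\mid M].\tag{5}$$

Below we append a decision and a nonnegative payoff of size at most $K_Gn$, where $K_G\ge1$ depends only on $G$. After all rewards are divided by $K_G$, the episode fits in $6n+3\le T$ steps, and we pad it with zero rewards. This division scales $\Phi$ by $1/K_G$, so we may compute without it.

### A.3 Convex weighting functions

Since $G$ is not linear, there are $0<q_1<q_2<1$ with $\gamma:=g(q_2)-g(q_1)>0$. Let $K=1+2L_G^2/\gamma^2$. Writing $\mathcal L$ for the law of a variable, define
$$\nu=q_1\mathcal L(Y)+(q_2-q_1)\,\delta_w+\tfrac{1-q_2}2\mathcal L(Y+w)+\tfrac{1-q_2}2\mathcal L(Y+Kw).$$
Let $u=u_Z$ for $Z\sim\nu$. Its slope is at most $g(q_1)$ on $[0,w)$ and lies in $[g(q_2),L_G]$ on $[w,\infty)$.

After $Y$ is paid, the state reveals an independent $\theta$, uniform on $\{w/k,2w/k,\dots,w\}$. The agent then has two actions. The *safe* action pays $w$. The *gamble* pays $Kw$ with probability
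$$p_\theta=\frac{u(\theta+w)-u(\theta)}{u(\theta+Kw)-u(\theta)}\le\frac{L_G}{\gamma(K-1)}=\frac\gamma{2L_G},$$
and pays $0$ otherwise. The advantage of the safe action in expected utility is
$$A_\theta(y)=u(y+w)-p_\theta u(y+Kw)-(1-p_\theta)u(y).$$
It vanishes at $y=\theta$ and has slope at least $\gamma/2$ on $[0,w]$.

Let $\pi^\circ$ play safe exactly when $Y\ge\theta$, and let $\nu^\circ$ be the law of its return. Then $\nu^\circ\le\mathcal L(Y)+\mathcal L(Y+w)+\mathcal L(Y+Kw)$ as measures. So $q\nu^\circ\le\nu$ for $q=\min\{q_1,(1-q_2)/2\}$.

Our MDP runs the above process with probability $q$. Otherwise it enters an uncontrolled branch whose return has law $(\nu-q\nu^\circ)/(1-q)$. The overall return of $\pi^\circ$ then has law exactly $\nu$, so (3) applies with the utility $u$.

Take $\pi\in\Pi_m$, and let $I$ indicate that it plays safe. With expectations taken in the controlled branch, (3) gives
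$$\Phi(\pi^\circ)-\Phi(\pi)\ge q\,\mathbb E\big[A_\theta(Y)(\mathbf 1\{Y\ge\theta\}-I)\big]\ge\frac{q\gamma}2\,\mathbb E\big[(Y-\theta)_+-(Y-\theta)I\big].$$
Given $M$, the pair $(\theta,I)$ is independent of $Y$. Hence $\mathbb E[(Y-\theta)I]=\mathbb E[(\hat Y-\theta)I]\le\mathbb E(\hat Y-\theta)_+$.

For $y\in[0,w]$, the average of $(y-\theta)_+$ over $\theta$ is within $w/k$ of $y^2/(2w)$. Since $\mathbb EY^2-\mathbb E\hat Y^2=\mathbb E(Y-\hat Y)^2$, we conclude that
$$\Phi(\pi^\circ)-\Phi(\pi)\ge\frac{q\gamma}2\Big(\frac{\mathbb E(Y-\hat Y)^2}{2w}-\frac{2w}k\Big).$$
By (5), this is at least $c_GT\rho^2$ for $k$ large. This proves part (a).

### A.4 Non-convex weighting functions

Convexity is a local property. So on some interval of length at most $1/(2L_G)$, the function $G$ rises strictly above its chord. The same is true of $G(p)+\gamma p^2$ for a small $\gamma>0$. Let $(p_0,p_1)$ be a connected component of the set where the latter function exceeds its chord on that interval.

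Let $G_0,G_1,G_2$ be the restrictions of $G$ to $[0,p_0]$, $[p_0,p_1]$ and $[p_1,1]$. Reparametrize each affinely to $[0,1]$, and shift it to vanish at $0$. With $\lambda=G(p_1)-G(p_0)\le1/2$ and $\gamma'=\gamma(p_1-p_0)^2$, our choice of interval gives
$$G_1(\tau)\ge\lambda\tau+\gamma'\tau(1-\tau).\tag{6}$$

Let $c=\lambda/(1-\lambda)\le1$, $K=96L_G/\gamma'$ and $B=(K+3)w$. After $Y$ is paid, the agent picks $a\in\{w/k,\dots,w\}$. With an independent $V\sim\mathrm{Unif}[0,Kw]$, the payoff is
$$ca+V,\qquad B-a,\qquad\text{or}\qquad2B+ca+V,$$
with probabilities $p_0$, $p_1-p_0$ and $1-p_1$ respectively. The three ranges of returns are ordered. Writing $\Phi_i(Z)=\int F_Z^\dagger\,dG_i$, we therefore have
$$\Phi(\pi)=\Phi_0(Y+ca+V)+\Phi_1(B+Y-a)+\Phi_2(2B+Y+ca+V).$$

Adding a constant to $a$ leaves this expression unchanged, because $c(1-\lambda)=\lambda$. So we may replace $a$ by $Y-\xi$, where $\xi=Y-a-\mathbb E[Y-a]$. Call the result $\Psi(\xi)$. We compare it with $\Psi(0)$.

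*Middle term.* Let $\xi'$ be an independent copy of $\xi$. By (6) and the analogue of (2) for $G_1$,
$$\Phi_1(B)-\Phi_1(B+\xi)\ge\gamma'\int F_\xi(1-F_\xi)=\tfrac{\gamma'}2\mathbb E|\xi-\xi'|\ge\tfrac{\gamma'}2\mathbb E|\xi|.$$

*Outer terms.* The variables $X=(1+c)Y$ and $X'=X-c\xi$ have the same mean and lie in $H=[-2w,4w]$. The function $F_V$ is $1/(Kw)$-Lipschitz and is affine away from $0$ and $Kw$. So $F_{X+V}$ and $F_{X'+V}$ agree outside $H\cup(H+Kw)$, and differ everywhere by at most $\mathbb E|\xi|/(Kw)$. Their $L^1$ distance is thus at most $12\,\mathbb E|\xi|/K$. The two outer terms together change by at most $24L_G\mathbb E|\xi|/K=\gamma'\mathbb E|\xi|/4$.

We conclude that $\Psi(\xi)\le\Psi(0)-\gamma'\mathbb E|\xi|/4$. An unrestricted policy can choose $|a-Y|\le w/k$ and obtain at least $\Psi(0)-L_Gw/k$.

For $\pi\in\Pi_m$, the action $a$ is independent of $Y$ given $M$. Hence $Y-\hat Y=\xi-\mathbb E[\xi\mid M,a]$, and (5) gives
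$$\mathbb E|\xi|\ge\tfrac12\mathbb E|Y-\hat Y|\gtrsim T\rho.\tag{7}$$
Taking $k$ large proves part (b). ∎

## B Proof of Theorem 3.2

### B.1 Upper bound

If $\sigma>T$, then $Q_\pi(\sigma)=1$ and the claim is trivial. So assume $\sigma\le T$. Let $Z=Z^{(\pi)}$ and $u=u_Z/L_G$. By the concave case of (3), it suffices to find $\pi'\in\Pi_m$ with
$$\mathbb Eu(Z)-\mathbb Eu(Z^{(\pi')})\lesssim\sigma\,Q_\pi(\sigma)\log(2m).$$

Since $u$ is concave, we can write $u(z)=u_0(z)-\frac12\int|z-x|\,d\kappa(x)$. Here $u_0$ is affine, and $\kappa=-u''$ is a measure on $[0,T]$ of mass at most $1$. Put $\langle z\rangle=\sqrt{z^2+\sigma^2}$. For $0\le\theta\le\sigma^2$, define
$$\omega(z)=\frac1T+\int\frac{d\kappa(x)}{\langle z-x\rangle},\qquad f_\theta(z)=u_0(z)-\frac12\int\langle z-x\rangle\,d\kappa(x)-\theta\,\omega(z).$$
The penalty $\theta\omega$ is a reserve that we spend on pruning. The definitions give
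$$u-\tfrac12\sigma^2\omega\le f_0\le u,\qquad\tfrac1T\le\omega\le\tfrac1T+\tfrac1\sigma,\qquad\omega(z+h)\ge\tfrac12\omega(z)\ \text{ for }|h|\le\sigma.\tag{8}$$

The function $\phi(z)=\frac12\langle z\rangle+\theta/\langle z\rangle$ satisfies $|\phi'|\le1/2$ and $|\phi''(z)|\le5/(2\langle z\rangle)$. So its first-order Taylor remainder at $z$ is at most $3h^2/\langle z\rangle$ in absolute value. This follows from the bound on $\phi''$ when $|h|\le\langle z\rangle/2$, and from the bound on $\phi'$ otherwise. Integrating against $\kappa$, we find that $f_\theta'$ ranges in an interval of length $1$, and that
$$f_\theta(z+h)\ge f_\theta(z)+f_\theta'(z)h-3\omega(z)h^2\qquad\text{for all }z,h.\tag{9}$$

**Lemma B.1.** *Let $\sigma^2/T\le\theta\le\sigma^2$ and $I\subseteq[0,T]$. Let $(X_y)_{y\in I}$ be bounded random variables such that*
$$V(y):=\mathbb Ef_\theta(y+X_y)\ge\mathbb Ef_\theta(y+X_{y'})\qquad\text{for all }y,y'\in I.$$
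*Then some $I_0\subseteq I$ with $|I_0|\le m$ satisfies*
$$\max_{y_0\in I_0}\mathbb Ef_{\theta-\sigma^2/T}(y+X_{y_0})\ge V(y)\qquad\text{for all }y\in I.$$

*Proof.* Put $\eta=\sigma/\sqrt{56T}$, $p(y)=\mathbb Ef_\theta'(y+X_y)$ and $\bar\omega(y)=\mathbb E\omega(y+X_y)$. Group the points $y$ by the number $\lambda\in\{2^j/T:j\ge0\}$ for which $\lambda/2<\bar\omega(y)\le\lambda$. By (8), there are at most $2+\log(1+T/\sigma)\le3\log(2m)$ groups.

For $y,y'$ in one group, (9) gives
$$V(y')\ge\mathbb Ef_\theta(y'+X_y)\ge V(y)+p(y)(y'-y)-3\lambda(y'-y)^2.\tag{10}$$
Add this to the same inequality with $y$ and $y'$ exchanged. For $y'>y$, we obtain $p(y')-p(y)\ge-6\lambda(y'-y)$. Thus $\chi(y)=p(y)/\lambda+7y$ satisfies $\chi(y')-\chi(y)\ge y'-y$ on the group.

The values of $\chi$ lie in an interval of length $8T$. Cut this interval into at most $9T/\eta$ pieces of length at most $\eta$, and keep one point of the group from each occupied piece. Over all groups, we keep at most $27\sqrt{56}\,T^{3/2}\log(2m)/\sigma\le m$ points.

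If $y_0$ is the point kept for $y$, then $|y-y_0|\le\eta$ and $|p(y)-p(y_0)|\le8\lambda\eta$. Applying (10) twice gives
$$\mathbb Ef_\theta(y+X_{y_0})\ge V(y)+(p(y_0)-p(y))(y-y_0)-6\lambda\eta^2\ge V(y)-14\lambda\eta^2.$$
By (8), $\mathbb E\omega(y+X_{y_0})\ge\lambda/4$. Lowering $\theta$ by $\sigma^2/T=56\eta^2$ therefore raises the left side by at least $14\lambda\eta^2$. ∎

We now build $\pi'$ backward in time. A *plan* at $(t,s)$ consists of an action and a measurable map from $(r,s')$ to the plans kept at $(t+1,s')$. It determines a random remaining return $X$. At time $T+1$ there is one plan, with $X=0$.

Let $\theta_t=(t-1)\sigma^2/T$. Let $V_t^*(s,y)$ be the largest value of $\mathbb Ef_{\sigma^2}(y+r_t+\dots+r_T)$ over all policies started at $(t,s)$. We claim that we can keep at most $m$ plans at each $(t,s)$ so that
$$\max_{\text{kept plans}}\mathbb Ef_{\theta_t}(y+X)\ge V_t^*(s,y)\qquad\text{for all }y\in[0,t-1].$$

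This holds at $T+1$. Suppose it holds at $t+1$. For each $y\in[0,t-1]$, form the plan that continues with the best kept plan for $(s',y+r)$ and takes the best action, both judged by $f_{\theta_{t+1}}$. Its return $X_y$ maximizes $\mathbb Ef_{\theta_{t+1}}(y+X)$ over all plans at $(t,s)$. By the Bellman equation, this maximum is at least $V_t^*(s,y)$. Lemma B.1 with $\theta=\theta_{t+1}$ completes the induction.

Let $\pi'$ store the index of its current plan, starting from the best plan for $y=0$. Since $\theta_1=0$, the claim and (8) give
$$\mathbb Eu(Z^{(\pi')})\ge\mathbb Ef_0(Z^{(\pi')})\ge\mathbb Ef_{\sigma^2}(Z)\ge\mathbb Eu(Z)-\tfrac32\sigma^2\,\mathbb E\omega(Z).$$

It remains to bound $\mathbb E\omega(Z)$. For $x\in[0,T]$, covering $[x-T,x+T]$ by intervals of length $\sigma$ gives
$$\mathbb E\frac1{\langle Z-x\rangle}\le\frac{2Q_\pi(\sigma)}\sigma\sum_{i=0}^{\lceil T/\sigma\rceil}\frac1{\sqrt{1+i^2}}\lesssim\frac{Q_\pi(\sigma)\log(2m)}\sigma.$$
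Covering $[0,T]$ in the same way gives $1/T\le2Q_\pi(\sigma)/\sigma$. Hence $\sigma^2\,\mathbb E\omega(Z)\lesssim\sigma Q_\pi(\sigma)\log(2m)$, which proves part (a).

### B.2 Lower bound

Use the construction of Appendix A.4 with $p_0=\alpha/2$, $p_1=1$ and $K=1$, so that $\lambda=1/2$ and $c=1$. Add an independent $V'\sim\mathrm{Unif}[0,\ell]$ to the middle payoff, where $\ell=15/\beta$. We have $\ell\le w$, since $\beta\ge100/T$ and $n\ge T/20$. Every return now has density at most $1/\ell$. The payoffs are at most $15n$, so after the division by $15$ in Appendix A.2 the density is at most $\beta$.

Here $G_0$ is linear and $G_2=0$, so the outer terms of $\Psi(\xi)$ do not depend on $\xi$. The middle functional is $\Phi_1=\frac12\mathrm{CVaR}_{\alpha'}$, with $\alpha'=\alpha/(2-\alpha)$. Recall from [19] that $\mathrm{CVaR}_{\alpha'}(X)=\max_b\{b-\mathbb E(b-X)_+/\alpha'\}$. Since $\mathbb E\xi=0$,
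$$\mathrm{CVaR}_{\alpha'}(\xi+V')=\max_b\mathbb E\zeta(b-\xi),\qquad\zeta(x)=x-\mathbb E(x-V')_+/\alpha'.$$

The function $\zeta$ is concave, with maximum $\mathrm{CVaR}_{\alpha'}(V')$ at $x^*=\alpha'\ell$. Its derivative satisfies $|\zeta'(x)|\ge(1-\alpha')\min\{|x-x^*|/\ell,1\}$. Integrating gives
$$\zeta(x^*)-\zeta(x)\ge\tfrac{1-\alpha'}2\,\Gamma(|x-x^*|),\qquad\Gamma(z)=\frac{z^2}{\ell+z}.$$

The function $\Gamma$ is convex and increasing on $[0,\infty)$. Also, $\mathbb E|\xi-x|\ge\frac12\mathbb E|\xi|$ for every constant $x$, because $\mathbb E\xi=0$. For $\pi\in\Pi_m$, Jensen's inequality and (7) therefore give
$$\Psi(0)-\Psi(\xi)\ge\tfrac{1-\alpha'}4\,\Gamma\big(\tfrac12\mathbb E|\xi|\big)\ge c_G\min\{T\rho,\ \beta T^2\rho^2\}.$$
An unrestricted policy obtains at least $\Psi(0)-L_Gw/k$, so taking $k$ large proves part (b). ∎
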